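\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Community mode estimation with bounded memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent samples individuals with replacement from a collection of boxes and must name the largest community. It does much better if it can recognize individuals it has met before, but recognition takes memory. We determine the minimax error exponent of an agent with $s$ bits of memory, when each box has $n$ possible identities and the largest community leads by $g$. When every community has its own box, the exponent is successively quadratic, linear, quadratic and linear in the budget. Our upper and lower bounds match in all four regimes, up to logarithmic factors in the budget. The second quadratic regime comes from an estimator that compares two communities to relative precision $\eps$ with about $n/(\eps\sqrt s)$ samples, where collision counting takes $n/(\eps^2s)$. For large budgets we find the optimal decay rate up to absolute constants. It is $g(g+s)/n^2$ for one box, and $gs/(bn^2)$ for $b\ge2$ boxes with communities spread arbitrarily across them. The lower bounds cover all adaptive randomized algorithms, with no restriction on how the memory is used.
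\end{abstract}

\noindent\emph{Keywords:} mode estimation, cardinality estimation, fixed budget, error exponents, memory--sample tradeoffs

\section{Introduction}

In community mode estimation, a population is divided into communities and, separately, into boxes. An agent repeatedly picks a box and sees a uniformly random member of it, together with that member's community. When its budget runs out, it has to name the largest community. The problem was introduced by Jain, Goenka, Bapna, Karamchandani and Nair~\cite{JGBKN}, with election polling and the surveillance of virus strains in mind.

A main message of~\cite{JGBKN}, and of its fixed confidence sequel~\cite{PKN}, is that identities are valuable. Suppose that two communities of size about $n$ differ by $g$. If they share a box, counting samples makes the error decay at a rate of order $g^2/n^2$, while counting distinct individuals gives $g/n$. If they occupy separate boxes, looking for collisions between consecutive samples gives $g^2/n^3$, while counting distinct individuals again gives $g/n$. In each comparison the slower algorithm keeps a few counters, and the faster one keeps a record of the whole population. This paper asks how much of that record is needed, and what an agent should do if it can keep only part of it. The question matters whenever storing identities is expensive or restricted.

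There is a substantial literature on sampling with bounded memory. Detecting any collisions among $n$ individuals requires the product of samples and memory to be about $n$~\cite{JT,Dinur20,SOS}. Tradeoffs for collision probability estimation and uniformity testing appear in~\cite{CMVW,DGKR}, and a memory-restricted estimator of the size of a set is analysed in~\cite{Ginzboorg}. The closest work concerns the random-query model of Raz and Zhan~\cite{RZ}, in which an algorithm sees random coordinates of an $n$-bit string. They showed that computing the majority without error requires samples times memory to be about $n^2$. Dinur~\cite{Dinur23} extended this to constant error, up to logarithmic factors. In our terms, his theorem treats one box, margin $g=1$ and constant error. It holds even if the agent knows which identities are in use, which we do not claim for our bounds. These results do not give the dependence on the margin or the decay of the error probability.

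Our contributions are as follows.
\begin{itemize}
\item With a single box (Section~\ref{sec:mixed}), the optimal decay rate for $s$ bits is of order $g(g+s)/n^2$. This interpolates between the two rates of~\cite{JGBKN}. Identities improve its order exactly when the number of bits exceeds the margin. The improvement starts only at a budget of about $n^2/s$. Before that, counting samples is optimal up to a constant factor in the exponent, however small the error probability.
\item With one community per box (Section~\ref{sec:sep}), we determine the error exponent at every budget, up to logarithmic factors in the budget. In one of its four regimes, collision counting is polynomially suboptimal even among algorithms with the same memory. We give an estimator for this regime and a matching lower bound. This is the main result.
\item With communities spread arbitrarily over $b\ge2$ boxes (Section~\ref{sec:gen}), the minimax decay rate is of order $gs/(bn^2)$.
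\end{itemize}

We close with a comparison of methods. The lower bounds of~\cite{JGBKN,PKN} change the measure of the whole observation sequence, so they cannot detect a memory constraint. We study the posterior law of the population given the agent's states at a few times, and prove two facts. Inserting a random individual has little effect on the log-probability of any outcome (Proposition~\ref{prop:insert}). Adding individuals has nearly the same effect as sampling the existing ones more often (Proposition~\ref{prop:rate}). The second fact is related in spirit to the two-party lower bounds for Gap-Hamming and Gap-Majority~\cite{CR,SY}. Here, however, many blocks of samples depend on one hidden set, and we need control of exponentially rare events. The proof combines a discrete Cram\'er--Rao argument with a one-sided variant of the pinning lemma of Montanari~\cite{Montanari} and Raghavendra and Tan~\cite{RT}.

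\section{Problem Formulation}\label{sec:model}

There are $b$ nonempty boxes and $m\ge2$ communities. The members of each box carry distinct labels from $[n]=\{1,\dots,n\}$. The agent knows $n$, $b$ and $m$, but not the box sizes or the labels in use. A query to a box returns the label and the community of a uniformly random member of that box, independently of earlier queries. The \emph{margin} of an instance is the difference between the sizes of its two largest communities.

An \emph{$s$-bit algorithm with budget $t$} is a randomized automaton with at most $2^s$ states that always stops within $t$ queries. A non-terminal state names a box to query. The next state is drawn from a distribution determined by the current state and the response. A terminal state names a community.

Following~\cite{JGBKN}, we distinguish three settings. In the \emph{mixed} setting $b=1$. In the \emph{separated} setting $b=m\ge2$ and each community is a box. In the \emph{general} setting $b\ge2$ and there is no restriction. We write $P^*_{\rm mix}$, $P^*_{\rm sep}$ and $P^*_{\rm gen}$ for the smallest worst-case error probability of an $s$-bit algorithm with budget $t$, over all instances of the given type with margin at least $g$.

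Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and logarithms are natural. We assume that
\[
1\le g\le n/200,\qquad C_0\log(bnt)\le s\le n,
\]
for a large absolute constant $C_0$. The lower limit on $s$ lets the agent count. The upper bounds in the mixed and general settings keep one counter per community, so there we also assume $s\ge C_0m\log(bnt)$.

\medskip\noindent\textbf{Remark:} In~\cite{JGBKN} the agent is told whether it has seen an individual before. We supply a label instead, so that the agent has to pay for remembering. Our algorithms use the order of the labels. Our lower bounds allow any use of them, and remain valid for any larger label set.

\subsection*{Summary of main results}

Table~\ref{tab} gives the order of the error exponent $\log(1/P^*)$. The separated setting is described by the function
\begin{equation}\label{eq:Lambda}
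\Lambda(u)=
\begin{cases}
g^2u^2/n^3, & u\le s,\\
g^2us/n^3, & s<u\le n,\\
g^2u^2s/n^4, & n<u\le n^2/\max(g,s),\\
gus/n^2, & u>n^2/\max(g,s).
\end{cases}
\end{equation}
Note that $\Lambda(u)/u$ is nondecreasing, so a constant factor outside $\Lambda$ can be absorbed into its argument.

\begin{table}[h]
\centering
\caption{Minimax error exponents with $s$ bits of memory}\label{tab}
\begin{tabular}{lllll}
\toprule
Setting & Budget & Exponent & Tight up to & Theorems\\
\midrule
Mixed & $ts\le cn^2$ & $g^2t/n^2$ & constants & \ref{thm:window}, \ref{thm:mixlb}\\
Mixed & $ts\ge Cn^2\log(n/g)$ & $g(g+s)t/n^2$ & constants & \ref{thm:window}, \ref{thm:mixlb}\\
Separated & any & $\Lambda(t/b)$ & $\log^2n$ in the budget & \ref{thm:sepub}, \ref{thm:seplb}\\
General & $ts\ge Cbn^2\log(bn/g)$ & $gst/(bn^2)$ & constants & \ref{thm:gen}\\
\bottomrule
\end{tabular}
\end{table}

\section{Mixed Community Setting}\label{sec:mixed}

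\subsection{Algorithms}

The first algorithm ignores labels and returns the community sampled most often. It is the SFM algorithm of~\cite{JGBKN}.

The second, \emph{windowed counting}, applies the distinct samples rule of~\cite{JGBKN} to a few labels at a time. We describe it for any $b$. Split $[n]$ into $R\le4n/s$ windows of at most $\lfloor s/2\rfloor$ labels. Devote one phase of $\lfloor t/(bR)\rfloor$ queries to each pair consisting of a box and a window. During a phase, keep a bitmap of the labels in the window that have appeared. When one appears for the first time, increase the counter of its community. At the end, return the community with the largest counter.

\begin{theorem}\label{thm:window}
In the mixed setting, SFM errs with probability at most $m\exp(-g^2t/(4n^2))$. In every setting, if $ts\ge16bn^2\log(ed/g)$ and no community has more than $d$ members, then windowed counting errs with probability at most
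\[
\exp\Big(-\frac{gst}{16bn^2}\Big).
\]
\end{theorem}

\begin{proof}
Let $d_1>d_2$ be the two largest community sizes. For a single box of size $N$, Theorem~1 of~\cite{JGBKN} bounds the error of SFM by $(m-1)(1-(\sqrt{d_1}-\sqrt{d_2})^2/N)^t$. The first claim follows from $N\le n$ and $(\sqrt{d_1}-\sqrt{d_2})^2\ge g^2/(4n)$.

Windowed counting never overcounts. It can therefore err only if some $g$ members of the largest community fail to appear in their own phases. A phase has length $L\ge ts/(8bn)$, and misses $j$ given members of its box with probability at most $e^{-jL/n}$. The phases are independent, so the error probability is at most $\binom{d}{g}e^{-gL/n}\le(ed/g)^ge^{-gst/(8bn^2)}$.
\end{proof}

\subsection{Lower Bounds}

The better of these two algorithms is optimal up to a constant factor in the exponent, except possibly for budgets between $cn^2/s$ and $C(n^2/s)\log(n/g)$.

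\begin{theorem}\label{thm:mixlb}
For every budget,
\[
P^*_{\rm mix}\ge c\exp\big(-Cg(g+s)t/n^2\big).
\]
If $ts\le cn^2$, then moreover $P^*_{\rm mix}\ge c\exp(-Cg^2t/n^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:red}. For two communities and $\delta$ below an absolute constant, Theorems~\ref{thm:window} and~\ref{thm:mixlb} show that the budget needed for error $\delta$ is
\[
\min\Big\{\frac{n^2\log(1/\delta)}{g^2},\ \frac{n^2}{s}\Big(1+\frac{\log(1/\delta)}{g}\Big)\Big\},
\]
up to a factor $O(\log(n/g))$. Thus identities start to help at about $g^2$ bits when $\delta$ is constant, but at about $g$ bits when $\delta$ is very small.

\section{Separated Community Setting}\label{sec:sep}

In this setting the community of a sample carries no information, and the task is to compare the sizes of $b$ sets.

\subsection{Algorithms}

The classical way to estimate a size is capture--recapture: mark a set of known size, and see how often later samples fall into it. If the marked individuals have to be stored, there can be only about $s$ of them. However, a much larger set can be marked for free. Membership in the set of individuals with label at most $\vartheta$ is tested using $\vartheta$ alone. The size of this set can be found by sweeping through it a few labels at a time, as in multi-pass sorting~\cite{MP}. Both the number of marked individuals and the number of recapture attempts then grow with the budget, so the exponent is quadratic.

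The \emph{sweep and recapture} algorithm treats the boxes one after another, and remembers the box with the largest estimate so far. It spends at most $u=t/b$ queries on each box. Put $w=\lfloor s/(2\lceil\log_2n\rceil)\rfloor$ and $L=\lceil3n\log n\rceil$.
\begin{enumerate}
\item If $u\le8n\log n$, make $\lfloor u/2\rfloor$ queries and store the first $w$ distinct labels, or all of them if there are fewer. These individuals are marked. Let $A$ be their number.
\item If $u>8n\log n$, set $\vartheta=A=0$ and run $R=\lfloor u/(2L)\rfloor$ phases of $L$ queries. In each phase keep the $w$ smallest distinct labels above $\vartheta$. At the end of the phase, add their number to $A$ and move $\vartheta$ to the largest of them. If a phase keeps fewer than $w$ labels, stop with the estimate $A$. Otherwise, the marked individuals are those with label at most the final $\vartheta$.
\item Make $\lfloor u/2\rfloor$ further queries, of which $H$ return a marked individual. The estimate is $A\lfloor u/2\rfloor/\max(H,1)$.
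\end{enumerate}
When $u\ge32n^2(\log n)/s$ we use windowed counting instead. Here it needs only the current count and the best count so far.

\begin{theorem}\label{thm:sepub}
For every budget,
\[
P^*_{\rm sep}\le Cb\exp\Big(-\Lambda\Big(\frac{ct}{b\log^2n}\Big)\Big).
\]
\end{theorem}

\begin{proof}
If $u\ge32n^2(\log n)/s$, apply Theorem~\ref{thm:window} with $d=n$, and note that $\Lambda(u)\le gus/n^2$ for all $u$.

Suppose now that $u$ is smaller. We may assume that $u$ exceeds a large constant. Let $\Lambda^\circ$ be the function~\eqref{eq:Lambda} with its last breakpoint moved to $n^2/g$. It agrees with $\Lambda$ on $[0,n^2/s]$, and $\Lambda^\circ(u)/u$ is nondecreasing. It therefore suffices to show that each estimate is off by less than $g/2$, except with probability $C\exp(-c\Lambda^\circ(u)/\log^2n)$.

Fix a box of size $N\le n$ and put $\eps=g/(10n)$. If $A'$ individuals are marked, the Chernoff bound shows that $H$ is within a factor $1\pm\eps$ of its mean, except with probability $2\exp(-c\eps^2uA'/N)$. If also $A\le A'\le(1+\eps)A$, the estimate is off by less than $g/2$.

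In Step~1 we have $A'=A$. While fewer than $\min(w,N/2)$ labels are stored, each sample is new with probability at least $1/2$. Hence $A\ge\min(w,N/2,u/10)$ except with probability $e^{-cu}$. The resulting exponent is at least $c\eps^2u\min(s,u)/(n\log n)$. This suffices because $u\le8n\log n$.

In Step~2 the bound on $u$ gives $Rw\le n$. Let $M$ be the number of members that are absent from at least one of the $R$ phases, if all phases are run. A union bound over members and phases gives
\[
\Pr(M\ge j)\le(nRe^{-L/n})^j\le n^{-j}.
\]
So $M<\eps Rw$ except with probability $e^{-\eps Rw}$. If the sweep stops early, every other member has been counted, and the error is less than $\eps n$. Otherwise $A=Rw$ and $A\le A'\le A+M$. The resulting exponent is at least $c\eps Rw\min(1,\eps u/n)$. This suffices because $Rw\ge cus/(n\log^2n)$.
\end{proof}

\subsection{Lower Bounds}

No use of the memory, and no adaptive choice of boxes, improves any of the four regimes by more than logarithmic factors in the budget.

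\begin{theorem}\label{thm:seplb}
For every budget,
\[
P^*_{\rm sep}\ge c\exp\big(-\Lambda(Ct/b)\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:red}. As an illustration, take two boxes, $g=\eps n$ and a small constant error probability. By Theorems~\ref{thm:sepub} and~\ref{thm:seplb}, the budget needed is, up to logarithmic factors,
\[
\min\Big\{\frac{\sqrt n}{\eps}+\frac{n}{\eps^2s},\quad\frac{n}{\eps\sqrt s},\quad\frac{n^2}{s}\Big\}.
\]
With logarithmic memory this is about $n/\eps$. The guarantee for the consecutive-collision algorithm~\cite[Theorem~5]{JGBKN}, which also uses logarithmic memory, is of order $n/\eps^2$.

\section{The General Setting}\label{sec:gen}

Windowed counting makes no assumption on how the communities are spread over the boxes. Its decay rate is minimax optimal up to a constant factor.

\begin{theorem}\label{thm:gen}
Let $b,m\ge2$ and $ts\ge16bn^2\log(ebn/g)$. Then
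\[
c\exp\Big(-\frac{Cgst}{bn^2}\Big)\le P^*_{\rm gen}\le\exp\Big(-\frac{gst}{16bn^2}\Big).
\]
\end{theorem}

The upper bound is Theorem~\ref{thm:window} with $d=bn$. The lower bound is proved in Appendix~\ref{app:red}. The term $g^2$ of the mixed setting disappears as soon as there are two boxes, because sample frequencies do not reveal the relative sizes of the boxes. We do not determine the dependence on $b$ at smaller budgets in this setting.

\appendix

\section{Inserting Individuals}\label{app:ins}

We use the following standard facts about relative entropy.
\begin{itemize}
\item The entropy inequality: $\E_Qf\le\KL(Q\|P)+\log\E_Pe^f$.
\item If $\nu$ is a law on $\{0,1\}^n$ with marginal means $\nu_i$, and $\pi$ is a product law with means $\pi_i$, then superadditivity and Pinsker's inequality give
\begin{equation}\label{eq:pinsker}
2\sum_i(\nu_i-\pi_i)^2\le\KL(\nu\|\pi).
\end{equation}
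\end{itemize}
We write $\eta(y)=y\log y-y+1$, and $x+i$, $x-i$ for $x\cup\{i\}$, $x\setminus\{i\}$.

\paragraph{Observers.}
Let $X\subseteq[n]$. Each $i\in X$ produces \emph{arrivals} on $[0,T]$ according to an independent Poisson process of rate one. Let $N$ be the total number of arrivals. An \emph{observer} is a Markov process with a fixed initial state and at most $e^\sigma$ states, where $\log n\le\sigma\le Cn$. At an arrival it makes a random transition, which may depend on the label and the time. It may also make transitions of its own, by rules that do not involve $X$. The letter $E$ always denotes an event determined by the final state. Put $\sigma'=\min(\sigma,nT)$.

\paragraph{Blocks.}
Cut $[0,T]$ into $k=\lceil3T\rceil$ blocks of length $\lambda=T/k\le1/3$. Let $M_j$ be the state after block $j$, let $\Pi=(M_0,\dots,M_k)$, and let $Z_j$ be the set of labels arriving in block $j$. Given $M_{j-1}$ and $Z_j$, the state $M_j$ is independent of $X$ and of earlier blocks. Let $f_j(Z)$ be the probability of the transition from $M_{j-1}$ to $M_j$ when $Z_j=Z$.

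Define a law $P=P_{p,r}$ as follows, with all choices independent. The set $X$ contains each label with probability $p$. A set $Y_j$ contains each member of $X$ with probability $r$. The set $Z_j$ contains each member of $Y_j$ with probability $1/2$. The states then move by the transition probabilities above. For $r=2(1-e^{-\lambda})$ this is the Poisson model, with auxiliary sets $Y_j$ added. In that case $r\in[0.3,0.57]$ whenever $k\ge2$. We will also vary $r$ while keeping the transition probabilities fixed. Unless stated otherwise, $p\in[1/4,3/4]$ and $r\in[1/4,5/8]$. Write $\bar p=p/(1-p)$.

The probability of the $j$th transition given $Y_j=Y$ is
\[
\psi_j(Y)=2^{-|Y|}\sum_{Z\subseteq Y}f_j(Z).
\]
Since $\psi_j(Y+i)\ge\psi_j(Y)/2$, we can define, whenever $\psi_j(Y)>0$,
\[
a^-_{ij}(Y)=\frac{\psi_j(Y-i)}{\psi_j(Y)}-1\in[-1,1],\qquad
a^+_{ij}(Y)=\min\Big\{\frac{\psi_j(Y+i)}{\psi_j(Y)},2\Big\}-1\in[-\tfrac12,1].
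\]
An omitted argument is $Y_j$.

\paragraph{Conditioned laws.}
Let $Q$ be obtained by drawing $X$ from some law $Q_X$, and everything else from $P(\cdot\mid X,E)$. In this appendix and the next, $\E$ is expectation under $Q$. Put
\[
I=\E\log\frac1{P(E\mid X)},\qquad I_X=\KL(Q_X\|P_X),\qquad K=k(\sigma+I_X)+I,\qquad \Delta=\E\sum_{j}\sum_{i\in X}a^-_{ij}.
\]
By the chain rule $I=\sum_jI_j$, where $I_j$ is the conditional relative entropy of block $j$ given $X$ and the earlier blocks. The density of $Q$ depends only on $(X,\Pi)$, so $P$ and $Q$ have the same conditional laws given $(X,\Pi)$.

Given $(X,\Pi,Y_j)$, the set $Z_j\subseteq Y_j$ has law proportional to $f_j$. For $i\in Y_j$, it omits $i$ with probability $(1+a^-_{ij})/2$. Given $(X,\Pi,Z_j)$, each member of $X\setminus Z_j$ lies in $Y_j$ with probability $r/(2-r)$. These two observations give
\begin{equation}\label{eq:Delta}
\Delta=\E\sum_j\big(|Y_j|-2|Z_j|\big)=\E\sum_j\Big(\frac{|X\setminus Z_j|}{1-r/2}-|X|\Big).
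\end{equation}

\begin{lemma}\label{lem:first}
We have
\[
\E\sum_j\Big[\sum_{i\in X}(a^-_{ij})^2+\sum_{i\notin X}(a^+_{ij})^2\Big]\le CK,
\qquad
\bar p\,r\,\E\sum_j\sum_{i\notin X}a^+_{ij}\ge-\Delta-CK.
\]
\end{lemma}

\begin{proof}
Fix $j$ and drop it from $a^\pm$, $\psi$, $Y$ and $Z$.

\emph{Labels in $Y$.} The conditional law of $Z$ given $(X,\Pi,Y)$ has density at most $1/\psi(Y)$ with respect to the uniform law on subsets of $Y$. By~\eqref{eq:pinsker},
\begin{equation}\label{eq:down}
\E\sum_i(a^-_i)^2\le2\,\E\log\frac1{\psi(Y)}\le2(\sigma+I_j).
\end{equation}
For the last step, $\E\log(1/\psi(Y))$ is a conditional entropy of $M_j$, which is at most $\sigma$, plus a conditional relative entropy, which is at most $I_j$.

\emph{Labels in $X\setminus Y$.} Given $(X,\Pi)$, the law of $Y$ is proportional to $(r/(1-r))^{|Y|}\psi(Y)$. Substituting $Y+i$ for $Y$ gives, for $q=1,2$,
\[
\E\sum_{i\in X\setminus Y}(a_i^+)^q=\frac{1-r}{r}\,\E\sum_{i\in Y}(1+a^-_i)\,a^+_i(Y-i)^q,
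\]
where terms with $a_i^-=-1$ are zero. With $a=a_i^-$, we have $a_i^+(Y-i)=\min\{1/(1+a),2\}-1$. Checking $a\ge-1/2$ and $a<-1/2$ separately, the summand on the right is at most $2a^2$ for $q=2$, and at least $-a-a^2$ for $q=1$. Thus
\begin{equation}\label{eq:mid}
\E\sum_{i\in X\setminus Y}(a^+_i)^2\le C(\sigma+I_j),\qquad
\E\sum_{i\in X\setminus Y}a^+_i\ge-\frac{1-r}{r}\,\E\sum_ia^-_i-C(\sigma+I_j).
\end{equation}

\emph{Labels outside $X$.} For $i\notin Y$ let $\pi_i=Q(i\in X\mid M_{j-1},M_j,Y)$. Under $P$, given $Y$ alone, these labels lie in $X$ independently with probability $\pi=p(1-r)/(1-pr)$. The relative entropy of $(X,Y)$ is at most $I_X+I_j$, and conditioning on two states adds at most $2\sigma$. By~\eqref{eq:pinsker},
\begin{equation}\label{eq:pi}
\E\sum_{i\notin Y}(1-\pi_i/\pi)^2\le C(\sigma+I_X+I_j).
\end{equation}
The variable $a_i^+$ is a function of $(M_{j-1},M_j,Y)$. So a sum over $X\setminus Y$ may be replaced by a sum over $i\notin Y$ with weights $\pi_i$, and a sum over $i\notin X$ by one with weights $1-\pi_i$. Now use
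\[
(a_i^+)^2\le\frac2\pi\,\pi_i(a_i^+)^2+4\Big(1-\frac{\pi_i}\pi\Big)^2,\qquad
(1-\pi_i)a_i^+=\frac{1-\pi}{\pi}\,\pi_ia_i^++\Big(1-\frac{\pi_i}{\pi}\Big)a_i^+.
\]
The inequality, with~\eqref{eq:mid} and~\eqref{eq:pi}, gives $\E\sum_{i\notin Y}(a_i^+)^2\le C(\sigma+I_X+I_j)$. By Cauchy--Schwarz, the same bound holds for the total contribution of the last term of the identity. Finally $\frac{1-\pi}{\pi}\cdot\frac{1-r}{r}=\frac1{\bar pr}$. Summing over $j$ proves both claims.
\end{proof}

The next lemma says that an observer can hardly influence the number of distinct labels in a block, except through the number of arrivals.

\begin{lemma}\label{lem:Delta}
In the Poisson model, for every $T>0$,
\[
\Delta\le\sqrt{2nkI},\qquad \big|\Delta+\E(N-T|X|)\big|\le C\big(\sqrt{\sigma'TI}+I\big).
\]
\end{lemma}

\begin{proof}
Under $P$ and given $X$, the first sum in~\eqref{eq:Delta} consists of at most $nk$ independent centred variables in $[-1,1]$. Hoeffding's lemma and the entropy inequality give the first claim.

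Given $X$, conditioning on $E$ is a Doob transform. Hence, under $Q$, the arrival intensity $v_i$ of label $i$ depends only on $X$, the time and the current state. The formula for the relative entropy of point processes gives $\E\int_0^T\sum_{i\in X}\eta(v_i)\le I$.

At time $\tau$ after the start of block $j$, let $Z(\tau)$ be the set of labels that have arrived in this block. Put
\[
z_i=e^\tau\,Q\big(i\notin Z(\tau)\mid X,\text{ current state}\big)\in[0,2].
\]
The derivative of $\E\,e^\tau|X\setminus Z(\tau)|$ is $-\E\sum_{i\in X}z_i(v_i-1)$. Also $\E(N-T|X|)=\E\int_0^T\sum_{i\in X}(v_i-1)$. By~\eqref{eq:Delta},
\[
\Delta+\E(N-T|X|)=-\E\int_0^T\sum_{i\in X}(v_i-1)(z_i-1).
\]
By~\eqref{eq:pinsker}, $\E\sum_i(z_i-1)^2\le C(\sigma+I_j)$. By Jensen's inequality and the entropy inequality, the same quantity is at most $C(\E|Z_j|+n\lambda)\le C(n\lambda+I_j)$. Its integral over $[0,T]$ is therefore at most $C(\sigma'T+I)$.

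Young's inequality gives $(v-1)y\le\eta(v)+y^2$ for $|y|\le1$. Taking $y=\pm\xi(z_i-1)$ with $0<\xi\le1$ bounds the absolute value in the lemma by $I/\xi+C\xi(\sigma'T+I)$. It remains to optimize $\xi$.
\end{proof}

\begin{proposition}\label{prop:insert}
Let $n$ be even, $T\ge1$ and $1\le g\le n/8$. Suppose that the average of $P(E\mid X=x)$ over sets of size $n/2$ is at least $1/8$. Then some $x$ of size $n/2+2g$ satisfies
\[
P(E\mid X=x)\ge c\exp\big(-CTg(g+\sigma)/n\big).
\]
If, for every $x$, conditioning on $E$ does not decrease the mean of $N$, then $g+\sigma$ can be replaced by $\sigma$.
\end{proposition}

\begin{proof}
Let $X_0$ be uniform among the sets of size $n/2$ with $P(E\mid x)\ge1/16$. These make up at least $1/16$ of the sets of that size. Obtain $X_{q+1}$ from $X_q$ by adding a uniformly random new label, and put $\ell_q=\E\log(1/P(E\mid X_q))$. Then $\ell_0\le\log16$.

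For $q<2g$, take $Q_X$ to be the law of $X_q$, and take $p=1/2+q/n$. This law is at most $16$ times the uniform law on sets of size $pn$. Hence $I_X\le\log(16(n+1))\le C\sigma$, and $I=\ell_q$.

Given $X=x$, the probability of $\Pi$ is the product over $j$ of the unconditioned means of $\psi_j(Y_j)$. Inserting $i\notin x$ multiplies the $j$th factor by at least $1+r\,\E[a^+_{ij}\mid x,\Pi]$. Jensen's inequality, with $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, yields
\[
\log\frac{P(E\mid x+i)}{P(E\mid x)}\ge\E\Big[\sum_j\big(ra^+_{ij}-(a^+_{ij})^2\big)\Bigm|X=x\Big].
\]
Averaging over $x$ and $i$, and using Lemma~\ref{lem:first}, we get
\[
\ell_{q+1}\le\ell_q+\frac Cn\big(k\sigma+\ell_q+\max(\Delta,0)\big).
\]
By Lemma~\ref{lem:Delta}, $\Delta\le n\ell_q/g+kg$. So $\ell_{q+1}\le(1+C/g)\ell_q+Ck(g+\sigma)/n$, and $\ell_{2g}\le C(1+kg(g+\sigma)/n)$. Under the additional hypothesis, $\E(N-T|X|)\ge0$. Lemma~\ref{lem:Delta} then gives $\Delta\le C(k\sigma+\ell_q)$, and so $\ell_{2g}\le C(1+kg\sigma/n)$.
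\end{proof}

\section{Trading Population Size for Arrival Rate}\label{app:rate}

For $0\le\theta\le\log(4/3)$, let $P_\theta$ be the Poisson model in which each label is present with probability $e^\theta/2$ and each member arrives at rate $e^{-\theta}$. The expected number of arrivals does not depend on $\theta$. This appendix proves that an observer with little memory learns little about $\theta$.

\begin{proposition}\label{prop:rate}
For every observer and every event $E$ of positive probability, the function $\ell(\theta)=\log(1/P_\theta(E))$ satisfies
\[
|\ell'|\le C\Big(\sqrt{\sigma'(T+T^2)\,\ell}+(1+T)\,\ell\Big).
\]
\end{proposition}

The main step concerns the block model, with the transition probabilities held fixed.

\begin{lemma}\label{lem:curv}
Let $\tilde\ell(\theta)=\log(1/P_{pe^\theta,\,re^{-\theta}}(E))$. As long as the two parameters stay in the ranges of Appendix~\ref{app:ins},
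\[
\tilde\ell''\le Ck\big(k(\sigma+\tilde\ell)+|\tilde\ell'|\big).
\]
\end{lemma}

It suffices to prove this at $\theta=0$. Take $Q=P_{p,r}(\cdot\mid E)$. Then $I+I_X=\tilde\ell$, so $K\le k(\sigma+\tilde\ell)$. We first set up two auxiliary lemmas.

\paragraph{Side information.}
Generate the sets $Y_j=\{i\in X:U_{ij}\le r\}$ from independent uniform marks $U_{ij}\in[0,1]$, $i\in[n]$. Draw $\rho$ uniformly from $[3/4,1]$, independently of everything else, and put $R_j=\{i\in[n]:U_{ij}\le\rho\}$. The law of $(\rho,R_1,\dots,R_k)$ under $P$ does not depend on $X$, $p$ or $r$. Let $\omega=(\Pi,\rho,R_1,\dots,R_k)$ and $r'=r/\rho\le5/6$.

Fix $\omega$. Let $\varphi_j(x)$ be the mean of $\psi_j(Y)$ when $Y$ contains each member of $x\cap R_j$ independently with probability $r'$. Let $\nu_j^x$ be this law of $Y$ reweighted by $\psi_j$. The posterior of $X$ given $\omega$ is
\[
\mu(x)\propto\bar p^{\,|x|}\,\Phi(x),\qquad\Phi=\prod_j\varphi_j.
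\]
Its support is closed under adding labels. Given $\omega$ and $X=x$, the set $Y_j$ has law $\nu_j^x$. Define
\[
L_{ij}(x)=\frac{\varphi_j(x-i)}{\varphi_j(x)}=1+\nu_j^x(a^-_{ij})\quad(i\in x),\qquad
\beta_{ij}(x)=\nu_j^x(a^+_{ij})\quad(i\notin x),
\]
where $\nu(h)$ denotes the mean of $h$ under $\nu$. For distinct $i,l\in z$ put
\[
\kappa_j=\kappa_j(z;i,l)=\frac{\varphi_j(z)\,\varphi_j(z-i-l)}{\varphi_j(z-i)\,\varphi_j(z-l)}=\frac{L_{ij}(z-l)}{L_{ij}(z)}.
\]
Labels with $L_{ij}=0$ are omitted from all sums over pairs below; their coefficients vanish.

\begin{lemma}\label{lem:pin}
With all functions evaluated at $X$ unless indicated,
\[
\E\sum_j\sum_{\substack{i,l\in X\\ i\ne l}}L_{ij}L_{lj}(\sqrt{\kappa_j}-1)^2\le CK,\qquad
\E\sum_j\sum_{i\notin X,\ l\in X}L_{lj}\big(\beta_{ij}(X-l)-\beta_{ij}\big)^2\le CK.
\]
\end{lemma}

\begin{proof}
Condition on $(X,\Pi)$, fix $j$, and let $h$ be a function of $Y_j$ with values in $[0,2]$. We claim that
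\begin{equation}\label{eq:pin}
\E\sum_{l\in X}L_{lj}\Big(\sqrt{\nu_j^{X-l}(h)}-\sqrt{\nu_j^X(h)}\Big)^2\le C\,\E(h-1)^2.
\end{equation}
Let $\rho$ decrease from $1$ to $3/4$, revealing the marks of block $j$ that exceed it. Then $\nu_j^X(h)$ is the conditional mean of $h$ given the revealed marks. It is a bounded martingale of finite variation. A label $l\in X\cap R_j$ is revealed at rate $\nu_j^X(l\notin Y)/(\rho-r)=L_{lj}/\rho$, and the martingale then jumps to $\nu_j^{X-l}(h)$. Labels outside $R_j$ contribute nothing to~\eqref{eq:pin}.

The expected increase of $\eta(\nu_j^X(h))$ is the expected sum, over jumps from $y$ to $y'$, of
\[
\eta(y')-\eta(y)-\eta'(y)(y'-y)=y'\log(y'/y)-y'+y\ge(\sqrt{y'}-\sqrt y)^2.
\]
By convexity this increase is at most $\E\eta(h)\le\E(h-1)^2$. Since $\rho$ is uniform, \eqref{eq:pin} follows.

Apply~\eqref{eq:pin} to $h=1+a^-_{ij}$ for $i\in X$, and to $h=1+a^+_{ij}$ for $i\notin X$. Then sum over $i$ and $j$ and use Lemma~\ref{lem:first}.
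\end{proof}

\paragraph{A test function.}
For $\Phi(x)>0$ and $i\notin x$, put
\[
\alpha_i(x)=\sum_{j:\,i\in R_j}\log\big(1+r'\beta_{ij}(x)\big),\qquad\chi_i(x)=\min\{1,e^{\alpha_i(x)}\}.
\]
Put $\chi_i(x)=0$ if $\Phi(x)=0$. For $z$ in the support of $\mu$, define
\[
F_i(z)=\chi_i(z-i)\frac{\Phi(z-i)}{\Phi(z)}\quad(i\in z),\qquad
W(z)=\sum_{i\in z}F_i(z)-\bar p\sum_{i\notin z}\chi_i(z).
\]
One may think of $\bar p\chi_i$ as a rate of inserting $i$, slowed down when $\omega$ suggests that $i$ is absent.

The ratio $\varphi_j(x+i)/\varphi_j(x)$ is at least $1+r'\beta_{ij}(x)$ if $i\in R_j$, and equals one otherwise. Hence $e^{\alpha_i(x)}\le\Phi(x+i)/\Phi(x)$. Also $F_i$ is at most a product over $j$ whose $j$th factor is at most $\min(1,2L_{ij})$. Therefore
\begin{equation}\label{eq:F}
F_i\le\min(1,2L_{ij})\quad\text{for every }j.
\end{equation}
Since $\mu(x+i)F_i(x+i)=\bar p\,\mu(x)\chi_i(x)$, every function $f$ of $(\omega,X)$ satisfies
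\begin{equation}\label{eq:parts}
\E[Wf]=\E\sum_{i\in X}F_i\,\big(f(X)-f(X-i)\big).
\end{equation}
In particular $\E W=0$.

\begin{lemma}\label{lem:W}
We have
\[
\E W^2\le\E\Big[\sum_{i\in X}F_i^2+\bar p^{\,2}\sum_{i\notin X}\chi_i^2-\sum_j\sum_{\substack{i,l\in X\\ i\ne l}}F_iF_l(\kappa_j-1)\Big]+CkK.
\]
\end{lemma}

\begin{proof}
The first two sums are the diagonal terms of $W^2$. For the others, fix $\omega$, an ordered pair $i\ne l$, and a set $x$ containing neither label. Put $z=x+i+l$ and
\[
A_0=\bar p^{\,2}\mu(x)\chi_i(x)\chi_l(x),\qquad A_1=\mu(z)F_i(z)F_l(z).
\]
Let $\mathcal T$ be the contribution of the pair $(i,l)$ to $\sum\mu W^2$ from the four sets $x$, $x+i$, $x+l$ and $z$. If $A_1=0$, then $\mu(x)=0$ and $\mathcal T=0$. Otherwise let $\kappa_j=\kappa_j(z;i,l)$, $\kappa=\prod_j\kappa_j$ and $\Gamma=\sum_j|\sqrt{\kappa_j}-1|$. Note that $\sum_j|\kappa_j-1|\le2\Gamma+\Gamma^2$.

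Suppose that $\mu(x)>0$. Put $y=\chi_i(x+l)/\chi_i(x)$ and $y'=\chi_l(x+i)/\chi_l(x)$. The definitions give $A_0yy'=\kappa A_1$ and
\begin{equation}\label{eq:square}
\mathcal T=A_0(1-y-y')+A_1=A_0(1-y)(1-y')+A_1(1-\kappa).
\end{equation}
We have $|\log y|\le\delta$ and $|\log y'|\le\delta'$, where
\[
\delta=2\sum_j|\beta_{ij}(x+l)-\beta_{ij}(x)|,\qquad \delta'=2\sum_j|\beta_{lj}(x+i)-\beta_{lj}(x)|.
\]

If $\Gamma\le1/4$, use the second form in~\eqref{eq:square}. Here $\kappa\le2$ and $|\kappa-1-\sum_j(\kappa_j-1)|\le C\Gamma^2$. Also $(1-y)(1-y')\le\max(1,yy')\,\delta\delta'$, as one sees by considering the signs of $1-y$ and $1-y'$.

If $\Gamma>1/4$, use the first form. Here $1-y-y'\le(1-y)_+(1-y')_+\le\delta\delta'$ and $1+\sum_j|\kappa_j-1|\le C\Gamma^2$.

In both cases,
\begin{equation}\label{eq:T}
\mathcal T\le-A_1\sum_j(\kappa_j-1)+CA_1\Gamma^2+\big(A_0+2A_1\ind\{\Gamma\le\tfrac14\}\big)\,\delta\delta'.
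\end{equation}
If $\mu(x)=0<A_1$, then $\mathcal T=A_1$ and some $\kappa_j$ vanishes. So $\Gamma\ge1$, and~\eqref{eq:T} holds without its last term.

It remains to sum the two error terms. By Cauchy--Schwarz and~\eqref{eq:F},
\[
A_1\Gamma^2\le4k\,\mu(z)\sum_jL_{ij}(z)L_{lj}(z)(\sqrt{\kappa_j}-1)^2.
\]
For every $j$, \eqref{eq:F} also gives
\[
A_0\le\bar p\,\mu(x+l)F_l(x+l)\le C\mu(x+l)L_{lj}(x+l),\qquad
A_1\le\bar p\,\mu(x+l)F_l(z)\le C\mu(x+l)L_{lj}(z).
\]
When $\Gamma\le1/4$ we have $L_{lj}(z)=L_{lj}(x+l)/\kappa_j\le2L_{lj}(x+l)$. Thus
\[
\big(A_0+2A_1\ind\{\Gamma\le\tfrac14\}\big)\,\delta^2\le Ck\,\mu(x+l)\sum_jL_{lj}(x+l)\big(\beta_{ij}(x)-\beta_{ij}(x+l)\big)^2,
\]
and the symmetric bound holds for $\delta'^2$. Use $2\delta\delta'\le\delta^2+\delta'^2$, sum over $x,i,l$ and average over $\omega$. By Lemma~\ref{lem:pin}, the error terms total at most $CkK$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
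\emph{Step 1: the derivatives.} Let $V(x)$ be the derivative in $\theta$ of the logarithm of the joint density of $(\omega,X=x)$. Since $\varphi_j(x)$ is multilinear in the inclusion probabilities of the labels,
\[
\partial_\theta\varphi_j(x)=\sum_{i\in x}\big(\varphi_j(x-i)-\varphi_j(x)\big).
\]
Hence
\[
V=|x|-\bar p\,(n-|x|)+\sum_jS_j,\qquad S_j(x)=\sum_{i\in x}\big(L_{ij}(x)-1\big).
\]
Differentiating the probability of $E$ gives
\begin{equation}\label{eq:slope}
-\tilde\ell'=\E V=\E\big[|X|-\bar p\,(n-|X|)\big]+\Delta,
\end{equation}
and, because $\E W=0$,
\begin{equation}\label{eq:CR}
-\tilde\ell''=\mathrm{Var}\,V+\E\,\partial_\theta V\ge2\,\E[VW]-\E W^2+\E\,\partial_\theta V.
\end{equation}

\emph{Step 2: most insertion rates are close to one.} We claim that
\begin{equation}\label{eq:G}
G:=\E\Big[\sum_{i\in X}(1-F_i)^2+\sum_{i\notin X}(1-\chi_i)^2\Big]\le C\big(K+|\tilde\ell'|\big).
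\end{equation}
Fix $\omega$, a set $x$ with $\mu(x)>0$, and $i\notin x$. Let $\gamma=\Phi(x+i)/\Phi(x)$, so that $\chi_i\le e^{\alpha_i}\le\gamma$. Since $(\sqrt y-1)^2\le y-1-\log y$, both $(\sqrt\gamma-1)^2$ and $(\sqrt{\chi_i}-1)^2$ are at most $\gamma-1-\alpha_i$. Moreover
\[
\gamma\big(1-F_i(x+i)\big)^2=(\gamma-\chi_i)^2/\gamma\le4(\sqrt\gamma-\sqrt{\chi_i})^2.
\]
The contribution of the pair $(x,x+i)$ to $G$ is therefore at most $C[\mu(x+i)-\bar p\,\mu(x)(1+\alpha_i)]$. If $\mu(x)=0$, the contribution is $\mu(x+i)$. Summing,
\[
G\le C\,\E\Big[|X|-\bar p\,(n-|X|)-\bar p\sum_{i\notin X}\alpha_i\Big].
\]
Now $\alpha_i\ge\sum_{j:\,i\in R_j}(r'\beta_{ij}-\beta_{ij}^2)$, and $\beta_{ij}$ is the conditional mean of $a^+_{ij}$ given $(\omega,X)$. Given $(X,\Pi,Y_j,\rho)$, a label outside $X$ lies in $R_j$ with probability $\rho$, and $\rho r'=r$. So Lemma~\ref{lem:first} gives $\bar p\,\E\sum_{i\notin X}\alpha_i\ge-\Delta-CK$. With~\eqref{eq:slope}, this proves~\eqref{eq:G}.

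\emph{Step 3: completing the square.} For $i\in X$ with $L_{ij}>0$, let
\[
d_{ij}=S_j(X-i)-S_j(X)=\sum_{l\in X-i}L_{lj}(\kappa_j-1)-(L_{ij}-1).
\]
Then $\partial_\theta L_{ij}=L_{ij}d_{ij}$. Also $\partial_\theta\bar p=\bar p(1+\bar p)$. Using~\eqref{eq:parts} and $\E\sum F_i=\bar p\,\E\sum\chi_i$, we find
\begin{align*}
\partial_\theta V&=-\bar p(1+\bar p)(n-|X|)+\sum_j\sum_{i\in X}L_{ij}d_{ij},\\
\E[VW]&=\E\Big[\sum_{i\in X}F_i+\bar p^{\,2}\sum_{i\notin X}\chi_i-\sum_j\sum_{i\in X}F_id_{ij}\Big].
\end{align*}
Substitute these and Lemma~\ref{lem:W} into~\eqref{eq:CR}. There are three kinds of terms. Those that do not involve $j$ add up to
\[
|X|-\bar p\,(n-|X|)-\sum_{i\in X}(1-F_i)^2-\bar p^{\,2}\sum_{i\notin X}(1-\chi_i)^2.
\]
The term for block $j$ and a single label $i\in X$ is
\[
(2F_i-L_{ij})(L_{ij}-1)=(L_{ij}-1)-(L_{ij}-F_i)^2+(1-F_i)^2.
\]
The terms for block $j$ and pairs of labels add up to
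\[
B_j=\sum_{i\ne l}(\kappa_j-1)(L_{ij}-F_i)(L_{lj}-F_l).
\]
The linear parts of the first two kinds sum to $V$. Lemma~\ref{lem:first} and Jensen's inequality give $\E\sum_{j}\sum_{i\in X}(L_{ij}-1)^2\le CK$. We conclude that
\begin{equation}\label{eq:almost}
-\tilde\ell''\ge-\tilde\ell'+\E\sum_jB_j-Ck(G+K).
\end{equation}

\emph{Step 4: positivity.} Let $\zeta_i=\ind\{i\notin Y\}/(1-r')$ if $i\in R_j$, and $\zeta_i=1$ otherwise. Under $\nu_j^X$, the variable $\zeta_i$ has mean $L_{ij}$ and variance at most $6L_{ij}$. For $i\ne l$, the covariance of $\zeta_i$ and $\zeta_l$ is $L_{ij}L_{lj}(\kappa_j-1)$. The variance of $\sum_i\zeta_i(L_{ij}-F_i)/L_{ij}$ is nonnegative, so
\[
B_j\ge-6\sum_i\frac{(L_{ij}-F_i)^2}{L_{ij}}\ge-C\sum_{i\in X}\big[(L_{ij}-1)^2+(1-F_i)^2\big].
\]
The last step is immediate when $L_{ij}\ge1/2$. When $L_{ij}<1/2$, the fraction is at most $L_{ij}$ by~\eqref{eq:F}, while $(L_{ij}-1)^2\ge1/4$. Hence $\E\sum_jB_j\ge-C(K+kG)$. Combining this with~\eqref{eq:almost} and~\eqref{eq:G} proves the lemma.
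\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Fix $\theta$ and rescale time so that the arrival rate is one. This changes $T$ by a bounded factor. Consider the block model with $p=e^\theta/2$ and $r=2(1-e^{-\lambda})$, so that $\tilde\ell(0)=\ell$. Under $Q=P_\theta(\cdot\mid E)$,
\[
-\ell'=\E\big[|X|-\bar p\,(n-|X|)\big]-\E(N-T|X|).
\]
The formula~\eqref{eq:slope} for $\tilde\ell'$ holds for every $r$, because the last sum in~\eqref{eq:Delta} is the score of $Z_1,\dots,Z_k$ given $X$. By Lemma~\ref{lem:Delta},
\[
|\ell'-\tilde\ell'(0)|\le C\big(\sqrt{\sigma'T\ell}+\ell\big).
\]
If $k=1$, the law of $Z_1$ depends only on $pr$. Then $\tilde\ell$ is constant and we are done.

Let $k\ge2$ and $d=|\tilde\ell'(0)|$. Lemma~\ref{lem:curv} applies on $[-1/20,1/20]$. Move from $0$ in the direction in which $\tilde\ell$ decreases, until its slope has magnitude $d/2$ or the interval ends. Along the way $\tilde\ell\le\ell$. Wherever the magnitude of the slope is at most $d$, the second derivative is at most $Ck(k(\sigma+\ell)+d)$. Since $\tilde\ell\ge0$, the total decrease gives
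\[
\ell\ge\frac d2\min\Big\{\frac1{20},\ \frac{d}{2Ck(k(\sigma+\ell)+d)}\Big\}.
\]
Hence $d\le Ck(\sqrt{\sigma\ell}+\ell)$. Finally, $k\ge2$ implies $k\le6T$ and $\sigma\le C\sigma'$.
\end{proof}

\section{Proof of Theorems~\ref{thm:mixlb}, \ref{thm:seplb} and~\ref{thm:gen}}\label{app:red}

Fix an $s$-bit algorithm with worst-case error probability $\delta$. We may assume $\delta\le1/2$. From now on $n$ denotes the largest even integer not exceeding a third of the number of labels. This affects only constants, and $g\le n/60$. Put
\[
u=\max\{10^4,\lceil8t/b\rceil\},\qquad T_2=12u/n.
\]
If $|X|\ge n/3$, then at rate one at least $u$ arrivals occur within time $T_2$ with probability at least $1/2$.

\paragraph{From the algorithm to an observer.}
In the mixed setting, $X$ is one community, and a fixed \emph{rival} community uses labels outside $[n]$. The observer generates the rival's arrivals itself, at the same rate per member as those of $X$. It feeds the merged stream to the algorithm, and \emph{accepts} if the algorithm stops and names the rival.

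With several boxes, $X$ fills one box $a$ and belongs to a single community. The other boxes are fixed. The observer answers queries to box $a$ with successive arrivals, and simulates all other queries. It accepts at the $u$th arrival if the algorithm has stopped by then and has not named the community of $X$.

In both cases let $E$ be the event of acceptance. We can take $\sigma=Cs$. Given the population, the sequence of labels is i.i.d.\ uniform and independent of the arrival times. So if the community of $X$ leads by at least $g$, then $P(E\mid X)\le\delta$.

To choose the box $a$ we use the following fact.
\begin{itemize}
\item[$(*)$] Suppose that $b'\ge b/2$ boxes receive independent label sets with a common law, and that any remaining box is fixed. Suppose that each of these $b'$ boxes holds a single community, and that no community holds more than half of them. Then we can pick one of them, $a$, and fix the contents of the others, so that with probability at least $1/4$ the algorithm queries $a$ at most $u$ times and does not name its community.
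\end{itemize}
Indeed, let $a$ be uniform among the $b'$ boxes. Its community is named with probability at most $1/2$. By Markov's inequality, it is queried more than $u$ times with probability at most $1/4$. Now $(*)$ follows by averaging.

Let $c_1>0$ be a small absolute constant, to be chosen in Case~2.

\paragraph{Case 1: $u(g+s)\ge c_1n^2$.}
Here $u\ge cn$. Run the observer for time $T=\max(1,T_2)\le Cu/n$.

In the mixed setting, give the rival $n/2+g$ members. Every $x$ of size $n/2$ has $P(E\mid x)\ge1/4$. Proposition~\ref{prop:insert} gives
\begin{equation}\label{eq:case1mix}
\delta\ge c\exp\big(-Cug(g+s)/n^2\big).
\end{equation}

In the separated setting, apply $(*)$ to all $b$ boxes, with uniformly random subsets of $[n]$ of size $n/2$. In the general setting, give $\lfloor b/2\rfloor$ such boxes to each of two communities. If $b$ is odd, put one member of each in the last box. In both settings the nonempty communities are tied, and $P(E\mid x)$ has average at least $1/8$ over sets of size $n/2$. Given $X$, the event $E$ is the intersection of $\{N\ge u\}$ with an event independent of $N$. So the stronger form of Proposition~\ref{prop:insert} applies, and
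\begin{equation}\label{eq:case1box}
\delta\ge c\exp\big(-Cugs/n^2\big).
\end{equation}
The hypothesis of Theorem~\ref{thm:gen} places it in this case, so that theorem is proved.

\paragraph{Case 2: $u(g+s)<c_1n^2$.}
We use the algorithm to test the parameter $\theta$ of Appendix~\ref{app:rate}. Let $B$ be a large absolute constant, and put $T_1=BT_2$ and $T=T_1+T_2$. Define
\[
J=10^4+\sigma'(T+T^2)+u\,\ind\{\text{mixed setting}\}.
\]
We have $\min(s,u)\le\sqrt{c_1}\,n$ and $us,\,ug\le c_1n^2$. So if $c_1$ is small enough in terms of $B$, then
\[
J\le3u,\qquad Tg\le n,\qquad n\ge150.
\]
Increasing the margin only shrinks the class of instances, so we may replace $g$ by $g'=\max\{g,\lceil n/\sqrt J\rceil\}$. Then $g'\le n/60$. Since $J\ge T^2$, also $Tg'\le2n$. Put
\[
H=Jg'^2/n^2\ge1,\qquad e^{-\theta_1}=1-15g'/n.
\]

The observer begins by counting the arrivals in $[0,T_1]$. Let $\hat N$ be this count divided by $T_1$. It rejects if $\hat N>n$, so the count takes $O(\log n)$ bits. Let
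\[
\mathcal G_\theta=\big\{\,\big|\hat N-e^{-\theta}|X|\big|\le g',\ \ n/3\le|X|\le3n/4\,\big\}.
\]
We have $4BH\le T_1g'^2/n\le2n$. The Poisson and binomial Chernoff bounds therefore give
\begin{equation}\label{eq:good}
P_\theta(\mathcal G_\theta^c)\le4e^{-cBH}\qquad(0\le\theta\le\theta_1).
\end{equation}
On $\mathcal G_0$ we have $|X|\le\hat N+g'$. On $\mathcal G_{\theta_1}$ we have $|X|\ge\hat N+4g'$.

In the remaining time $T_2$ the observer runs the algorithm as described above, with a rest of the population that depends on $\hat N$.
\begin{itemize}
\item In the mixed setting, the rival has $\lceil\hat N\rceil+2g'$ members, each arriving at rate $e^{-\theta}$.
\item In the separated setting, for each value of $\hat N$, apply $(*)$ with the law of $X$ under $P_0$ given $\hat N$ and $\mathcal G_0$. This fixes a box $a$, and populations of size at most $\hat N+g'$ in the other boxes. The observer rejects values of $\hat N$ that are incompatible with $\mathcal G_0$.
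\end{itemize}
In both settings, for large $B$,
\begin{equation}\label{eq:ends}
P_0(E)\ge\tfrac18P_0(\mathcal G_0)\ge\tfrac1{16},\qquad P_{\theta_1}(E)\le\delta+4e^{-cBH}.
\end{equation}

Let $\ell(\theta)=\log(1/P_\theta(E))$. In the separated setting, Proposition~\ref{prop:rate} gives
\begin{equation}\label{eq:ode}
|\ell'|\le C\big(\sqrt{J\ell}+(1+T)\ell\big).
\end{equation}
In the mixed setting, the rival's rate also depends on $\theta$. This adds to $\ell'$ the conditional mean, given $E$, of the centred number of rival arrivals. Given $\hat N$, that number is Poisson with mean at most $24u$. By the entropy inequality, the extra term is at most $C(\sqrt{u\ell}+\ell)$ in absolute value. So~\eqref{eq:ode} holds here too.

We have $\sqrt{J\ell}\le J\theta_1+\ell/\theta_1$ and $(1+T)\theta_1\le C$. Gr\"onwall's inequality gives
\[
\ell(\theta_1)\le C\big(\ell(0)+J\theta_1^2\big)\le CH.
\]
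The constants here and in~\eqref{eq:good} do not depend on $B$. For large $B$, \eqref{eq:ends} therefore yields
\begin{equation}\label{eq:case2}
\delta\ge\tfrac12e^{-CH}\ge c\exp\big(-CJg^2/n^2\big).
\end{equation}
Fix such a $B$, and then fix $c_1$.

\paragraph{Conclusion.}
If $u=10^4$, all the exponents above are bounded, and $\delta\ge c$. So assume $u\le Ct/b$.

In the mixed setting, Case~2 gives $\delta\ge c\exp(-Cg^2t/n^2)$, because $J\le3u$. Together with~\eqref{eq:case1mix}, this proves the first claim of Theorem~\ref{thm:mixlb}. If $ts\le cn^2$ with $c$ small, Case~1 can occur only when $g\ge s$. Then~\eqref{eq:case1mix} also gives the second claim.

In the separated setting, Case~2 has
\[
J\le C+C\min(s,u)\,\frac un\Big(1+\frac un\Big),
\]
so the exponent in~\eqref{eq:case2} is at most $C+\Lambda(Ct/b)$. In Case~1, the argument $Ct/b$ lies in the last regime of~\eqref{eq:Lambda} when $C$ is large. So the exponent in~\eqref{eq:case1box} is at most $\Lambda(Ct/b)$. This proves Theorem~\ref{thm:seplb}.\qed

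\end{document}
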